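# A short proof of separability for $\mathcal C^1$ postnonlinear mixtures of fully bounded sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postnonlinear blind source separation (BSS) seeks independent sources that have been mixed by an invertible matrix and then distorted in each coordinate. Theis and Gruber [10] stated a separability theorem for sources whose densities are positive on bounded intervals and vanish elsewhere. We give a short, self-contained proof of it that uses first derivatives, convexity and the inequality $r+1/r\ge2$. The nonlinearities need only be $\mathcal C^1$ with nowhere vanishing derivative. The mixing or the demixing matrix must have at least two nonzero entries in each row, but absolutely degenerate matrices are allowed.

## 1 Introduction

A BSS model is separable if making the outputs independent recovers the model up to trivial changes. For postnonlinear mixtures this question was studied in [9] and [1], under various conditions on the source densities. For bounded sources, Babaie-Zadeh, Jutten and Nayebi [2] proposed to examine the border of the support. Theis and Gruber [10] developed this idea in $n$ dimensions, see also [11]. Their argument passes through homogeneous analytic functions, parallelograms, 2-faces of parallelepipeds and separability of the linear model.

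We keep the idea of examining the border, but extract only one inequality from it: the Jacobian $\mathbf J$ of the map from sources to outputs satisfies $J_{kk}(\mathbf J^{-1})_{kk}\ge1$. Independence then finishes the proof. No power series, reduction to 2-faces or linear separability theorem is needed. The result includes the extension to $\mathcal C^1$-functions that [10] left for future work.

Section 2 shows why the inequality suffices, and section 3 establishes it for postnonlinear mixtures.

## 2 Basics

We write $\mathrm{Gl}(n)$ for the invertible real $n\times n$ matrices and call the diagonal ones *scalings*. The notation $\mathbf M\sim\mathbf N$ means that $\mathbf N$ arises from $\mathbf M$ by permuting and rescaling columns.

A *box* is a set $B=\prod_k[\alpha_k,\beta_k]$ with $\alpha_k<\beta_k$. Its two *$k$-facets* are given by $s_k=\alpha_k$ and $s_k=\beta_k$. For $\mathbf A\in\mathrm{Gl}(n)$, the $k$-facets and edges of $\mathbf AB$ are the images of those of $B$.

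**Definition 1.** *A random vector $\mathbf S$ is* independent *if its components are. It is moreover* fully bounded *if each $S_k$ has a density that is positive on a bounded interval $(\alpha_k,\beta_k)$ and zero outside its closure.*

The support of such a vector is a box. We will twice use the following observation.

$(*)$ *If $u,v:\mathbb R\to\mathbb R$ are continuous and $u(x)=v(y)$ on a convex set in $\mathbb R^2$ with interior points, then both sides are constant on that set.*

Indeed, they are constant on every axis-parallel rectangle in the set, and the interior of the set is connected and dense in it.

For the next two lemmas, let $\mathbf F$ be a $\mathcal C^1$-diffeomorphism between open subsets of $\mathbb R^n$ that maps a box $B$ onto a box $B'$, and let $\mathbf J$ be its Jacobian. The first lemma is standard.

**Lemma 2.** *After a permutation of its components, $\mathbf F$ maps the two $k$-facets of $B$ onto the two $k$-facets of $B'$, for every $k$.*

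*Proof.* The initial velocities of curves in $B$ starting at $\mathbf s$ form a cone, which $\mathbf J(\mathbf s)$ maps onto the corresponding cone of $B'$ at $\mathbf F(\mathbf s)$. The points where this cone is a half-space form a set whose connected components are the relative interiors of the facets. So $\mathbf F$ maps facets onto facets. It preserves opposite pairs, because these are exactly the disjoint pairs. $\square$

We assume from now on that this permutation has been made. The next proof is in the spirit of the transport arguments of Knothe [7] and, on the cube, Klartag [6].

**Lemma 3.** *Let $\mathbf S$ be independent and fully bounded with support $B$, and let $\mathbf T=\mathbf F(\mathbf S)$ be independent. If*
$$J_{kk}\,(\mathbf J^{-1})_{kk}\ge1\quad\text{on }B,\tag{1}$$
*then $F_k|_B$ depends on $s_k$ only.*

*Proof.* The two factors in (1) have the same constant sign. Replacing $F_k$ by $-F_k$ if necessary, we take it to be positive. The laws of $\mathbf S$ and $\mathbf T$ have the same null sets as Lebesgue measure on $B$ and $B'$ respectively. In particular the densities $p$ of $S_k$ and $q$ of $T_k$ are positive almost everywhere on their intervals. Put
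$$R=\frac{q(T_k)}{p(S_k)}\,J_{kk}(\mathbf S),\qquad R'=\frac{p(S_k)}{q(T_k)}\,(\mathbf J^{-1})_{kk}(\mathbf S).$$

Fix all coordinates except $s_k$. By lemma 2, the increasing function $s_k\mapsto F_k(\mathbf s)$ runs through the whole $k$-th interval of $B'$. Therefore
$$\int_{\alpha_k}^{\beta_k}q(F_k(\mathbf s))\,J_{kk}(\mathbf s)\,ds_k=1 .$$
As $S_k$ is independent of the other sources, this gives $\mathbb E R=1$. The same argument for $\mathbf F^{-1}$ and $\mathbf T$ gives $\mathbb E R'=1$.

By (1) we have $R'\ge1/R$, so $\mathbb E(R+1/R)\le2$. This forces $R=1$ almost surely, that is, $q(F_k(\mathbf s))J_{kk}(\mathbf s)=p(s_k)$ almost everywhere on $B$. Let $\Phi$ and $\Psi$ be the distribution functions of $S_k$ and $T_k$. Integration in $s_k$ yields $\Psi(F_k(\mathbf s))=\Phi(s_k)$, first almost everywhere and then on all of $B$ by continuity. Since $\Psi$ is strictly increasing on the $k$-th interval of $B'$, the claim follows. $\square$

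## 3 Separability of postnonlinear BSS

**Definition 4.** *A map of the form $\mathbf h(\mathbf x)=(h_1(x_1),\dots,h_n(x_n))$ is* diagonal. *A matrix in $\mathrm{Gl}(n)$ is* mixing *if none of its rows has just one nonzero entry. It is* absolutely degenerate *if two of its columns become proportional when all entries are squared.*

In the postnonlinear model one observes $\mathbf X=\mathbf f(\mathbf{AS})$ and forms the outputs $\mathbf{Wg}(\mathbf X)$, where $\mathbf f$ and $\mathbf g$ are diagonal. With $\mathbf h=\mathbf g\circ\mathbf f$, the outputs are $\mathbf{Wh}(\mathbf{AS})$. Some mixing is needed to determine $\mathbf h$, since for $\mathbf A=\mathbf W=\mathbf I$ every $\mathbf h$ gives independent outputs.

**Theorem 5 (Separability of bounded postnonlinear BSS).** *Suppose that $\mathbf S$ is independent and fully bounded, that at least one of $\mathbf A,\mathbf W\in\mathrm{Gl}(n)$ is mixing, and that $\mathbf h:\mathbb R^n\to\mathbb R^n$ is diagonal and $\mathcal C^1$, with each $h_i'$ nowhere zero. If $\mathbf{Wh}(\mathbf{AS})$ is independent, then*
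$$\mathbf{LA}\sim\mathbf W^{-1}\qquad\text{and}\qquad\mathbf h(\mathbf x)=\mathbf{Lx}+\mathbf v\quad\text{for }\mathbf x\in\mathbf A\operatorname{supp}\mathbf S$$
*for some scaling $\mathbf L$ and some $\mathbf v\in\mathbb R^n$.*

Theorem 7 of [10] is the case in which $\mathbf h$ is $\mathcal C^\infty$ and the matrix assumed to be mixing is not absolutely degenerate. Its conclusion is printed with $\operatorname{supp}\mathbf S$, but the comment after it and its proof show that $\mathbf A\operatorname{supp}\mathbf S$ is meant. For analytic $\mathbf h$ the identity extends to all of $\mathbb R^n$.

The border lemma of [10] assumes more than that theorem does, namely analyticity and a condition on all $2\times2$ submatrices. Under the hypotheses of the theorem alone, the border does not determine $\mathbf h$. For example, let
$$\mathbf A=\begin{pmatrix}1&1&0\\1&2&0\\1&1&5\end{pmatrix},\qquad\mathbf W=\mathbf A^{-1}.$$
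Both matrices are mixing and not absolutely degenerate. Take $h_1=h_2=\mathrm{id}$, and let $h_3$ be any $\mathcal C^\infty$-diffeomorphism that is the identity outside $(2,5)$. Then
$$\mathbf{Wh}(\mathbf{As})=\Big(s_1,\ s_2,\ \tfrac15\big(h_3(s_1+s_2+5s_3)-s_1-s_2\big)\Big)$$
maps $[0,1]^3$ onto itself. A proof of the full statement must therefore use more of independence than the shape of the supports, as lemma 3 does.

What we need from the border is the following lemma.

**Lemma 6.** *Let $B$ be a box, $\mathbf A\in\mathrm{Gl}(n)$, $\mathbf W=\mathbf A^{-1}$ and $P=\mathbf AB$, and suppose that $(w_{ki}a_{ik})(w_{kj}a_{jk})<0$. Let $u_i,u_j:\mathbb R\to\mathbb R$ be continuous. If $u_i(x_i)=u_j(x_j)$ on all edges and both $k$-facets of $P$, then both sides equal one and the same constant on $P$.*

Comparing boundary values along coordinate directions is an idea from John's study of the wave equation [5]. Our use of $(*)$ is a Pexider-type argument. Related arguments for postnonlinear models appear in [8].

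*Proof of lemma 6.* Reversing the $x_i$- or $x_j$-axis does not affect the hypotheses, so we may assume $a_{ik},a_{jk}>0$. Then $w_{ki}w_{kj}<0$, and each of $x_i,x_j$ attains its minimum over $P$ on the facet
$$E=\Big\{\mathbf x\in P:\ \sum_l w_{kl}x_l=\alpha_k\Big\}.$$

We first find $\mathbf p\in E$ and a constant $\gamma$ such that, for $\mathbf x\in P$,
$$u_i(x_i)=\gamma\ \text{ if }x_i\le p_i,\qquad u_j(x_j)=\gamma\ \text{ if }x_j\le p_j.\tag{2}$$
If $w_{ki},w_{kj}$ are the only nonzero entries in their row, then $x_j$ is an increasing affine function of $x_i$ on $E$, and we choose $\mathbf p$ to minimize both. If there is a third nonzero entry, the projection of $E$ to the $(x_i,x_j)$-plane has interior points. Then $u_i(x_i)=u_j(x_j)$ is constant on $E$ by $(*)$, and any $\mathbf p\in E$ will do.

Now suppose that $u_i(z_i)=\delta\ne\gamma$ at an interior point $\mathbf z$ of $P$. Let $\xi$ be the least value of $x_i$ on $P$ at which $u_i=\delta$. Like every hyperplane section of a polytope, $P\cap\{x_i=\xi\}$ is the convex hull of points on edges of $P$. At these points $u_j(x_j)=\delta$. Hence there is also a least value $\eta$ of $x_j$ on $P$ at which $u_j=\delta$, and
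$$x_j\ge\eta\ \text{ on }P\cap\{x_i=\xi\},\qquad x_i\ge\xi\ \text{ on }P\cap\{x_j=\eta\},\tag{3}$$
where the second statement follows in the same way as the first.

The function $\max(x_i-\xi,\,x_j-\eta)$ is negative at $\mathbf p$ by (2), and nonnegative at $\mathbf z$. So it vanishes at some point $\mathbf y$ of the segment $(\mathbf p,\mathbf z]$, and $\mathbf y$ is interior to $P$. One of $y_i\le\xi$ and $y_j\le\eta$ is an equality. Keeping that coordinate fixed and slightly decreasing the other contradicts (3).

Thus $u_i(x_i)=\gamma$ in the interior of $P$, and by continuity on $P$. By symmetry the same holds for $u_j(x_j)$. $\square$

*Proof of theorem 5.* Put $\mathbf F=\mathbf W\circ\mathbf h\circ\mathbf A$, $B=\operatorname{supp}\mathbf S$ and $P=\mathbf AB$. The map $\mathbf F$ is a $\mathcal C^1$-diffeomorphism onto an open set. The support $\mathbf F(B)$ of $\mathbf F(\mathbf S)$ is compact and connected, has interior points, and is a product by independence. So it is a box. We permute the rows of $\mathbf W$ according to lemma 2. Then $F_k$ is constant on each $k$-facet of $B$, and therefore
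$$J_{kl}=0\quad\text{on the $k$-facets, for all }l\ne k.\tag{4}$$

Let $\mathbf b$ be a corner of $B$, and let $\mathbf L$ be the Jacobian of $\mathbf h$ at $\mathbf{Ab}$. By (4), $\boldsymbol\Lambda=\mathbf J(\mathbf b)=\mathbf{WLA}$ is diagonal. This proves $\mathbf{LA}\sim\mathbf W^{-1}$.

We replace $\mathbf h$ by $\mathbf L^{-1}\mathbf h$ and $\mathbf W$ by $\boldsymbol\Lambda^{-1}\mathbf{WL}=\mathbf A^{-1}$, which only rescales the outputs. The new $\mathbf W$ is mixing: scalings and row permutations preserve this property, and a matrix has a row with just one nonzero entry exactly when its inverse does. The functions $u_i=h_i'$ now equal $1$ at $(\mathbf{Ab})_i$, so they are positive. With $\mathbf x=\mathbf{As}$ and $\mathbf D=\operatorname{diag}(u_i(x_i))$ we have
$$\mathbf J=\mathbf{WDA},\qquad\mathbf{JW}=\mathbf{WD},\qquad\mathbf{AJ}=\mathbf{DA}.$$

Fix $k$ and put $c_i=w_{ki}a_{ik}$, so that $\sum_ic_i=1$. (These are the relative gains of control theory [3].) Let $c_i\neq0$. On the $k$-facets, (4) and the $(k,i)$-entry of $\mathbf{JW}=\mathbf{WD}$ give $u_i(x_i)=J_{kk}$. An edge of $B$ that is not contained in a $k$-facet lies in an $l$-facet for every $l\ne k$. There $J_{lk}=0$ for all $l\ne k$, so the $(i,k)$-entry of $\mathbf{AJ}=\mathbf{DA}$ again gives $u_i(x_i)=J_{kk}$.

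Lemma 6 now shows that $u_i(x_i)=u_j(x_j)$ throughout $P$ whenever $c_ic_j<0$. Omitting arguments, we get
$$J_{kk}(\mathbf J^{-1})_{kk}=\Big(\sum_ic_iu_i\Big)\Big(\sum_j\frac{c_j}{u_j}\Big)=1+\sum_{i<j}c_ic_j\frac{(u_i-u_j)^2}{u_iu_j}\ \ge\ 1 .$$
This holds for every $k$, so $\mathbf J$ is diagonal on all of $B$ by lemma 3.

Finally, given $i$, choose $k$ with $w_{ki}\ne0$. As $\mathbf W$ is mixing, there is $j\ne i$ with $w_{kj}\ne0$. From $\mathbf{JW}=\mathbf{WD}$ we obtain $u_i(x_i)=J_{kk}=u_j(x_j)$ on $P$. By $(*)$, $u_i(x_i)$ is constant on $P$, hence equal to $1$. The original $\mathbf h$ therefore has Jacobian $\mathbf L$ on the convex set $P$, and so $\mathbf h(\mathbf x)=\mathbf{Lx}+\mathbf v$ there. $\square$

The mixing condition was needed only in the last paragraph. Without it, the other hypotheses still imply that each output is a strictly monotone function of a single source. Taking $\mathbf h=\mathrm{id}$ recovers linear separability [4] for fully bounded sources.

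## 4 Conclusion

We have proved postnonlinear separability for fully bounded sources, a mixing matrix and $\mathcal C^1$ nonlinearities with nowhere vanishing derivative. The border of the support yields inequality (1), and independence turns it into separation. Analyticity and the exclusion of absolutely degenerate matrices matter for methods that see only the border, but are not needed for separability of this model. The proof relies on the facets of the support and does not cover unbounded sources.
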